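# Deterministic Enumeration of Extreme Points, and Signed Decompositions, for Polytopes with Few Faces

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex polytope of dimension $n$ has at least $2^{n+1}$ faces. Write its number of faces as $\beta\,2^{n+1}$. For a polytope given by rational linear inequalities, we give a deterministic algorithm that lists the extreme points, proves that the list is complete, and computes the exact volume. Its running time is $n^{O(\log\beta)}$ times a polynomial in the input size. It needs no nondegeneracy assumption and no advance knowledge of $\beta$. It is polynomial for bounded $\beta$, even when every triangulation of the polytope and of its dual is exponentially large.

The algorithm rests on a structure theorem. The least number of simplicial cones in a signed decomposition of the cone over any polytope lies between $\beta$ and $2(n+1)^{9\log_2\beta}$. Thus the number of faces alone determines this quantity up to a quasi-polynomial. Products of simplices show that the order $\log\beta$ of these exponents cannot be lowered.

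A second version of the enumeration is also polynomial on some classes in which $\beta$ can be exponential, for example when each extreme point lies off a bounded number of facets. We do not obtain a polynomial algorithm for all polytopes.

**Key words:** Convex polytopes and their duals, enumeration of extreme points, degeneracy, segments, number of faces, flags, signed decompositions, exact volume.

## 1 Introduction

Our problem is to list the extreme points of

$$K=\{x\in R^n: Ax\le b\}, \tag{1}$$

and to recognize when the list is complete. We assume that $K$ is bounded and of dimension $n\ge2$. In statements about running time, $A,b$ are integer and $L$ is their size. A system in standard form can be put in this form by eliminating a basic vector [17].

We write "LP" for linear program, and put $d=n+1$. Logarithms are to base 2 unless another base is shown.

Let $f(K)$ be the number of faces of $K$, including $\emptyset$ and $K$. A simplex has $2^d$ faces, and no polytope of dimension $n$ has fewer. Define

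$$\beta=\beta(K)=f(K)/2^d .$$

A polytope and its dual have the same $\beta$.

Let $C\subset R^d$ be the cone generated by $\{1\}\times K$, and let $[X]$ denote the indicator function of a set $X$. A cone is **simplicial** if it has linearly independent generators. A **signed decomposition** of $K$ is an identity

$$[C]=\sum_{i=1}^{s}\epsilon_i[C_i]\quad\text{almost everywhere}, \tag{2}$$

where each $\epsilon_i=\pm1$ and each $C_i$ is a simplicial cone of dimension $d$. Let $s(K)$ be the least possible $s$. Every triangulation of $K$, with or without additional points, gives a signed decomposition.

We prove the following.

1. **Enumeration (Theorem 7.3).** A deterministic algorithm lists the extreme points of $K$ and stops, in time $L^{O(1)}d^{O(\log\beta)}$.

2. **Structure and volume (Theorems 8.3, 8.4).** Every polytope, rational or not, satisfies
$$\beta\le s(K)\le 2\,d^{\,9\log\beta}.$$
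For integer data, a decomposition within this bound and the exact volume can be computed in time $L^{O(1)}d^{O(\log\beta)}$.

3. **A smaller parameter for enumeration (Theorem 9.2).** At the cost of a bound that also involves the output size, $\beta(K)$ can be replaced by the largest value of $\beta$ among certain irreducible faces and face figures of $K$.

In particular, suppose $K$ or its dual has a triangulation with $t$ simplices. Then the extreme points and the volume are found in time $L^{O(1)}t^{O(\log d)}$, although that triangulation is not given.

These results concern high dimension and moderate $\beta$. Once $\log\beta$ is of order $n/\log n$, the first bound is no better than the cost of generating all the faces.

## 2 Historical Note

Murty and Chung [18] enlarge a partial list of extreme points by comparing its convex hull $\Gamma$ with $K$. They find a new extreme point if $\Gamma$ has too small a dimension, or has an edge that is not an edge of $K$. Murty [17] calls these the LD and NS-1 steps. He applies them to the dual polytope as well, adds tests on pairs of extreme points and pairs of facets, and asks how to continue when none of the tests finds anything. He proposes a nearest point procedure for one class of polytopes and leaves the general case open.

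Our main algorithm finds new points using only the two original steps. What is new is a rule for choosing the faces and face figures in which to apply them, and a proof that few are needed.

The other general methods are of three kinds [2].

- Pivoting methods [3] pay for a triangulation of the dual.
- Lattice methods [12] pay for all $\beta2^d$ faces.
- Incremental methods pay for intermediate polytopes, which can be superpolynomially large in every insertion order [6].

Polynomial total time is known for several classes, including simple polytopes [3], simplicial polytopes [7], network polytopes [20], and polytopes of bounded branch-width [21]. Listing the extreme points alone of an unbounded polyhedron is hard [14]. Completeness of a list can be decided by a homology computation [13], or certified by a complex that generalizes a triangulation of the normal fan [1].

Computing the volume is #P-hard [8], and finding a smallest triangulation is NP-hard already in dimension 3 [5]. Lawrence [16] gave a signed decomposition of simple polytopes. Filliman [10] and Kuperberg [15] studied the duality between such decompositions and triangulations. The two decomposition identities we use belong to that theory. We choose between them afresh at every stage.

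Our search procedure follows the scheme of Ehrenfeucht and Haussler [9] for finding decision trees of small rank. The idea of branching according to frequency comes from Fredman and Khachiyan [11]. Here frequency is measured among all the faces of the polytope, and appears only in the analysis.

## 3 Key Facts on Faces and Flags

For standard facts on face lattices see [22]. In this section $Q$ is a pointed polyhedral cone, of full dimension $d(Q)$ in its space. The word **ray** always means extreme ray. We use the same letter for a ray and a vector generating it.

For faces $F\subset G$ of $Q$, the **minor** $G/F$ is the image of $G$ in $\operatorname{span}G/\operatorname{span}F$. It is a pointed cone whose face lattice is the interval $[F,G]$. The facets $H$ of $Q$ and the quotients $Q/v$ by its rays are the **children** of $Q$.

Let $f(Q)$ be the number of faces of $Q$. A **flag** is a maximal chain of faces. Put

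$$\beta(Q)=\frac{f(Q)}{2^{d(Q)}},\qquad \varphi(Q)=\frac{\text{number of flags of }Q}{d(Q)!}.$$

Both equal 1 for a simplicial cone, and $\beta(C)=\beta(K)$.

The first lemma is an elementary consequence of the existence of relative complements. Its special case $f(Q/v)\le f(Q)/2$ is familiar from work on union-closed families [19].

**Lemma 3.1:** *For every face $F$ of $Q$, $f(Q)\ge f(F)f(Q/F)$. Consequently $1\le\beta(Q')\le\beta(Q)$ for every minor $Q'$ of $Q$.*

**Proof:** Write $X\vee F$ for the smallest face containing $X$ and $F$. Choose a face $X$ maximal subject to $X\cap F=\{0\}$.

Suppose $X\vee F$ lies in a facet $H$. The cone $Q/X$ has a ray outside $H/X$, so some face $X'$ covering $X$ is not contained in $H$. Then $X'\cap H=X$, and hence $X'\cap F=\{0\}$. This contradicts maximality. So $X\vee F=Q$.

Apply this argument in each minor $G_2/G_1$ with $G_1\subset F\subset G_2$. It shows that the map $X\mapsto(X\cap F,\,X\vee F)$ takes every value $(G_1,G_2)$. The inequality follows.

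By iteration, for any chain of faces from $\{0\}$ to $Q$, the product of the face counts of its consecutive intervals is at most $f(Q)$. The same holds for $\beta$, since dimensions add. A flag gives $\beta(Q)\ge1$. The chain $\{0\}\subset F\subset G\subset Q$ then gives $\beta(G/F)\le\beta(Q)$. □

**Definition 3.1 (Thick and thin):** A child $Q'$ of $Q$ is *thick* if $f(Q')>\frac25f(Q)$, and *thin* otherwise. A ray $v$ is thick if $Q/v$ is thick.

A child has dimension $d(Q)-1$, so a thin child satisfies

$$\beta(Q')\le\tfrac45\,\beta(Q). \tag{3}$$

The next lemma is the reason that the primal and dual steps work together.

**Lemma 3.2:** *A thick ray lies off at most one thick facet.*

**Proof:** Suppose the thick ray $v$ lies off two distinct thick facets $H_1,H_2$. The following three families of faces are disjoint: those containing $v$, those contained in $H_1$, and those contained in $H_2$ but not in $H_1$.

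Each of the first two has more than $\frac25f(Q)$ members. Since $H_1\cap H_2$ is a proper face of $H_2$, Lemma 3.1 gives $f(H_1\cap H_2)\le f(H_2)/2$. So the third family has more than $\frac15f(Q)$ members. The total exceeds $f(Q)$, a contradiction. □

The constant is exact. A square has 10 faces, each of its children has 4, and each extreme point lies off two facets.

**Lemma 3.3:** *If $Q$ is not simplicial, then $\beta(Q)\ge5/4$.*

**Proof:** Suppose $\beta(Q)<5/4$. By (3) and Lemma 3.1, every child is thick. By Lemma 3.2, each ray $v$ lies off exactly one facet $H_v$. A ray is the intersection of the facets containing it, so distinct rays have distinct $H_v$. The linear function defining $H_v$ is therefore positive on $v$ and zero on all other rays. Hence the rays are linearly independent. □

We will count the work of the algorithm by flags.

**Lemma 3.4:** *Let $e=d(Q)\ge1$. With $H$ ranging over the facets and $v$ over the rays,*

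$$\sum_H\varphi(H)=\sum_v\varphi(Q/v)=e\,\varphi(Q). \tag{4}$$

*Also $1\le\varphi(Q')\le\varphi(Q)$ for every minor $Q'$.*

**Proof:** Each flag contains one facet and one ray. This gives (4).

Let $H_0\subset\dots\subset H_{e-1}=H$ be a flag of a facet $H$, indexed by dimension. Put $X_e=Q$. For $j=e-1,\dots,1$, let $X_j$ be the unique face other than $H_j$ strictly between $H_{j-1}$ and $X_{j+1}$. By downward induction, $X_j\cap H=H_{j-1}$.

For each $i=0,\dots,e-1$, the chain $H_0,\dots,H_i,X_{i+1},\dots,X_e$ is a flag of $Q$. From it we recover $i$, and we recover the original flag by intersecting with $H$. So $Q$ has at least $e$ times as many flags as $H$, that is, $\varphi(H)\le\varphi(Q)$.

By duality, $\varphi(Q/v)\le\varphi(Q)$. Every minor is reached by repeatedly taking children, and the zero cone has $\varphi=1$. □

**Lemma 3.5:** *With $e=d(Q)\ge1$ and $\ell=\lceil2\log e\rceil$, we have $\varphi(Q)\le2\beta(Q)^{\ell}$.*

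**Proof:** Let $Z(m)$ count the sequences of faces $\{0\}=F_0\subseteq F_1\subseteq\dots\subseteq F_m=Q$. A sequence with $2m$ steps is obtained from one with $m$ steps by choosing a face in each of its $m$ intervals. By Lemma 3.1 there are at most $f(Q)$ ways to do this. So $Z(2m)\le f(Q)Z(m)$. Since $Z(1)=1$, for $m=2^\ell$ we get

$$Z(m)\le f(Q)^\ell=\beta(Q)^\ell m^e .$$

Each flag gives $\binom me$ of these sequences, by choosing the steps at which the face increases. Since $m\ge e^2$,

$$Z(m)\ge\varphi(Q)\,e!\binom me\ge\varphi(Q)\,m^e\Big(1-\frac{e(e-1)}{2m}\Big)\ge\tfrac12\varphi(Q)\,m^e .$$

Comparing the two bounds proves the lemma. □

By Lemmas 3.4 and 3.5, $K$ has at most $d\,\varphi(C)\le 2d\cdot d^{\,3\log\beta}$ extreme points.

## 4 The LD and NS Steps in a Minor

We maintain a list of extreme points of $K$, identifying $x$ with $(1,x)\in C$. For a minor $Q=G/F$ of $C$, let $\Gamma_Q\subset Q$ be the cone generated by the images of the listed points that lie in $G$. We call $Q$ **complete** if $\Gamma_Q=Q$. The list contains all extreme points of $K$ iff $C$ is complete.

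For a face $X$ of $Q$ we have $\Gamma_X=\Gamma_Q\cap X$. For a ray $v$ of $Q$, the cone $\Gamma_{Q/v}$ is the image of $\Gamma_Q$.

**How to compute in a minor:** Store $F$ and $G$ by their tight constraints. The facets of $Q$ correspond to the facets of $G$ that contain $F$, so each is defined by a constraint of (1). By LPs and Gaussian elimination we can find these facets, the rays of $\Gamma_Q$, and the smallest face of $Q$ containing a given vector. The time is polynomial in $L$ and the length of the list.

**How to obtain a new extreme point:** Suppose a linear function $c$ is nonnegative on $\Gamma_Q$ and negative somewhere on $Q$. View it as a function on $\operatorname{span}G$ that vanishes on $F$. Minimize it over the face of $K$ corresponding to $G$. An optimum extreme point has $c<0$, so it is not in the list.

The following are the steps of [17, 18], stated for a minor.

**LD (Low Dimension Step):** If $\dim\Gamma_Q<d(Q)$, find a linear function $c\ne0$ that vanishes on $\Gamma_Q$. One of $c,-c$ is negative somewhere on $Q$, and gives a new extreme point.

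**NS (Non-Segment Step):** Suppose a ray $v$ of $\Gamma_Q$ is not a ray of $Q$. Then $v$ meets the relative interior of a face $X$ of $Q$ of dimension at least 2. Find a linear function $c$ that is nonnegative on $\Gamma_Q$ and vanishes there exactly on $v$. If $c$ is negative somewhere on $Q$, it gives a new extreme point. Otherwise $c$ vanishes on $X$. Then $\Gamma_X=v$, and LD applied to $X$ gives a new extreme point.

**Definition 4.1 (Regular minor):** $Q$ is *regular* if neither step applies to it. That is, $\Gamma_Q$ has full dimension, and all its rays are rays of $Q$.

A regular simplicial minor is complete, because $\Gamma_Q$ must then contain all $d(Q)$ rays of $Q$.

## 5 The Primal and Dual Splits

Let $Q$ be regular and not simplicial.

**Definition 5.1 (Split):** For a ray $v$ of $\Gamma_Q$, the *primal split at $v$* consists of the facets of $Q$ not containing $v$. For a facet $H$ of $Q$, the *dual split at $H$* consists of the children $Q/v$, where $v$ ranges over the rays of $\Gamma_Q$ not contained in $H$.

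Both kinds can be computed from the constraints and the present list.

**Theorem 5.1:** *If all members of some split of $Q$ are complete, then $Q$ is complete.*

**Proof:** Consider the primal split at $v$. From any point of $Q$, move in the direction $-v$. Since $Q$ is pointed, we eventually leave $Q$, through a facet not containing $v$. Hence

$$Q=\bigcup_{H\not\ni v}(H+R_+v). \tag{5}$$

If all these $H$ are complete, the right side lies in $\Gamma_Q$.

Consider the dual split at $H$. As $\Gamma_Q$ has full dimension, it suffices to show that each of its facet inequalities $c\ge0$ holds on $Q$. If the facet lies in $H$, then $c\ge0$ is the inequality defining $H$. Otherwise the facet contains a ray $v$ of $\Gamma_Q$ outside $H$. Then $c$ vanishes on $v$ and is nonnegative on $\Gamma_{Q/v}=Q/v$. So it is nonnegative on $Q$. □

## 6 The Checking Procedure

The procedure takes a minor $Q$ and an integer $r\ge0$, called the **level**. It returns "complete" or "undecided". If a new extreme point is found at any stage, all pending calls are abandoned.

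**Procedure CHECK$(Q,r)$**

1. If $Q$ is not regular, apply LD or NS to obtain a new extreme point.
2. If $Q$ is simplicial, that is, it has $d(Q)$ facets, return "complete".
3. If $r=0$, return "undecided".
4. Call CHECK at level $r-1$ on every facet of $Q$, and on $Q/v$ for every ray $v$ of $\Gamma_Q$.
5. Choose any split of $Q$ with at most one undecided member.
   - If there is no such split, return "undecided".
   - If the chosen split has no undecided member, return "complete".
   - If it has one undecided member $Q'$, return the result of CHECK$(Q',r)$.

**The Enumeration Algorithm:** Begin with the empty list. Call CHECK$(C,r)$ for $r=0,1,2,\dots$. Whenever a new extreme point is found, add it to the list and begin again with $r=0$. Stop when CHECK$(C,r)$ returns "complete".

### A Numerical Example

We use the example in [17]. Let $K\subset R^4$ be defined by the 15 inequalities $\pm x_1\pm x_2\pm x_3\pm x_4\le1$ that have at least one minus sign. Let the list consist of the eight points $\pm e_i$, where the $e_i$ are the unit vectors. The point $p=(\frac12,\frac12,\frac12,\frac12)$ is missing. Nevertheless $C$, its facets, and its quotients by the listed points are all regular.

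Consider CHECK$(C,1)$. Step 4 finds that the eleven facets with at least two minus signs are tetrahedra, so they are complete. The four facets with one minus sign are undecided. Only one of these four misses $e_1$, namely the facet $H$ on $-x_1+x_2+x_3+x_4=1$. So Step 5 can choose the primal split at $e_1$, and call CHECK$(H,1)$.

The facet $H$ is a bipyramid with equator $e_2,e_3,e_4$ and apexes $-e_1,p$. Its facet with extreme points $e_2,e_3,p$ contains only two listed points, so LD finds $p$. Once $p$ has been added, the same sequence of calls returns "complete".

## 7 Results on the Enumeration

By Theorem 5.1 and induction, the answer "complete" is always correct. It remains to bound the level that is needed, and the work at each level.

**Theorem 7.1:** *If $\beta(Q)<(5/4)^{r+1}$, then CHECK$(Q,r)$ either finds a new extreme point or returns "complete".*

**Proof:** We use induction on $d(Q)$, for all $r$ at once. Assume that no new extreme point is found and that $Q$ is not simplicial. Lemma 3.3 gives $r\ge1$.

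By (3), a thin child has $\beta<(5/4)^r$. So by induction, every call on a thin child in Step 4 returns "complete". There are two cases.

**Case 1: Some ray $v$ of $\Gamma_Q$ is a thick ray of $Q$.** By Lemma 3.2, the primal split at $v$ has at most one thick member. So it has at most one undecided member.

**Case 2: No ray of $\Gamma_Q$ is a thick ray of $Q$.** Then every dual split has only thin members. So it has no undecided member.

In either case Step 5 finds a split. Whichever split it chooses, an undecided member $Q'$ has $\beta(Q')\le\beta(Q)$ by Lemma 3.1. By induction, CHECK$(Q',r)$ returns "complete". □

The proof does not assume that the list is complete. Thick rays that have not yet been found affect neither case.

**Theorem 7.2:** *CHECK$(Q,r)$ makes at most $\varphi(Q)(3d^2)^r$ calls, including itself.*

**Proof:** For $r=0$ there is one call, and $\varphi(Q)\ge1$.

Let $r\ge1$. The calls at level $r$ form a single chain of minors of decreasing dimension, so there are at most $d$ of them. By Lemma 3.4, each of these minors has $\varphi\le\varphi(Q)$. By (4), the values of $\varphi$ on its children sum to at most $2d\,\varphi(Q)$. By induction on $r$, the number of calls is at most

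$$d\big(1+2d\,\varphi(Q)(3d^2)^{r-1}\big)\le\varphi(Q)(3d^2)^r .\qquad\square$$

**Theorem 7.3:** *For the polytope (1) with integer data, the Enumeration Algorithm lists all extreme points and stops, in time $L^{O(1)}d^{O(\log\beta)}$.*

**Proof:** Put

$$r^*=\lfloor\log_{5/4}\beta\rfloor\le3.11\log\beta .$$

By Theorem 7.1, the level never exceeds $r^*$. Every new beginning adds an extreme point, so there are at most $d\,\varphi(C)$ of them. Hence the algorithm stops, and its list is then complete.

Apart from its recursive calls, each call takes time polynomial in $L$ and $d\,\varphi(C)$. The time bound now follows from Theorem 7.2 and the inequality $\varphi(C)\le2d^{\,3\log\beta}$. □

## 8 Results on Signed Decompositions and Volume

For a finite dimensional real vector space $E$, let $\mathcal P(E)$ be the linear span of the indicator functions of polyhedral cones in $E$. We use two known facts [4, Chapters 5 and 8].

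**Fact 1:** The map $[Q]\mapsto[Q^*]$, where $Q^*$ is the dual cone, extends to a linear map $\mathcal P(E)\to\mathcal P(E^*)$.

**Fact 2** (Lawrence; Khovanskii and Pukhlikov)**:** There is a linear map $\Phi$ from $\mathcal P(E)$ to the rational functions on $E^*$ with these properties. It vanishes on cones containing a line. For pointed $Q$, and $\xi$ in the interior of $Q^*$,

$$\Phi[Q](\xi)=\int_Qe^{-\xi(x)}\,dx .$$

Call a cone **negligible** if it contains a line or is not of full dimension. Write $g\equiv g'$ if $g-g'$ is a linear combination of indicator functions of negligible cones. Duality interchanges the two kinds of negligible cones, so it preserves $\equiv$. Also, $g\equiv g'$ implies $\Phi g=\Phi g'$.

If $g\in\mathcal P(E)$ vanishes almost everywhere, then $g\equiv0$. Indeed, $g$ is then supported on finitely many hyperplanes $W_j$ through the origin. So $g=g\cdot\big(1-\prod_j(1-[W_j])\big)$, and expanding the right side gives only cones of lower dimension.

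**Lemma 8.1:** *If CHECK$(Q,r)$ returns "complete", then $[Q]\equiv[C_1]+\dots+[C_s]$, where the $C_i$ are simplicial cones of full dimension and $s\le\varphi(Q)d^{2r}$.*

**Proof:** We follow the splits chosen by the procedure. A simplicial minor is its own decomposition. All minors that occur are complete, so their splits involve their full sets of rays.

For a primal split at $v$, the pieces in (5) have disjoint interiors. Hence

$$[Q]\equiv\sum_{H\not\ni v}[H+R_+v]. \tag{6}$$

For a dual split at $H$, let $h\ge0$ be the inequality defining $H$. Apply (6) to $Q^*$ and its ray $h$, and then use Fact 1. The dual of $(Q^*\cap v^\perp)+R_+h$ is $(Q+Rv)\cap\{h\ge0\}$, so

$$[Q]\equiv\sum_{v\notin H}\big[(Q+Rv)\cap\{h\ge0\}\big]. \tag{7}$$

Each cone on the right of (6) or (7) is linearly isomorphic to $Q'\times R_+$, where $Q'$ is the corresponding member of the split. In (7) the isomorphism is $x\mapsto(x\bmod v,\ h(x))$. Taking the product with $R_+$ preserves both simplicial and negligible cones. So decompositions of the members combine into a decomposition of $Q$.

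We count the terms by induction on $r$. For $r=0$ there is one. For $r\ge1$, the chain of calls at level $r$ uses at most $d-2$ splits, because pointed cones of dimension at most 2 are simplicial. By Lemma 3.4, the values of $\varphi$ on the members of each split sum to at most $d\,\varphi(Q)$. The chain ends in at most one simplicial minor. Therefore

$$s\le(d-2)\,d\,\varphi(Q)\,d^{2r-2}+1\le\varphi(Q)d^{2r}.\qquad\square$$

**Lemma 8.2:** *In any signed decomposition (2), the span of each face of $C$ is the span of a face of some $C_i$.*

**Proof:** Suppose this fails for a face $F$. Then $F$ is neither $\{0\}$ nor $C$. Choose $p$ in the relative interior of $F$ so generically that, whenever the span of a face of some $C_i$ contains $p$, it contains all of $F$.

Identity (2) near $p$ gives the same identity, almost everywhere, for the tangent cones at $p$. The tangent cone of $C$ is $C+\operatorname{span}F$. A cone $C_i$ that does not contain $p$ contributes nothing. Any other $C_i$ has tangent cone $C_i+\operatorname{span}F_i$, where $F_i$ is its smallest face containing $p$. By the choice of $p$ and our supposition, $\operatorname{span}F_i$ properly contains $\operatorname{span}F$.

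Pass to the quotient by $\operatorname{span}F$. Then $[C/F]$ equals, almost everywhere, a signed sum of indicator functions of cones containing lines. So $\Phi[C/F]=0$. This is impossible, because $C/F$ is pointed and of full dimension, so its integral in Fact 2 is positive. □

**Theorem 8.3:** *Every polytope $K$ of dimension $n\ge2$ satisfies $\beta\le s(K)\le2d^{\,9\log\beta}$.*

**Proof:** Distinct faces of $C$ have distinct spans, and each $C_i$ has $2^d$ faces. So Lemma 8.2 gives $f(K)\le2^ds(K)$, which is the lower bound.

For the upper bound, take the list of all extreme points. Theorem 7.1 and Lemma 8.1 do not use rationality. They give $[C]\equiv\sum_{i=1}^s[C_i]$ with

$$s\le\varphi(C)\,d^{2r^*}\le2\,\beta\,d^{\,2\log\beta}\,d^{\,6.22\log\beta}\le2d^{\,9\log\beta}.$$

Here we used Lemma 3.5, and the fact that $\beta\le d^{\,0.64\log\beta}$ for $d\ge3$.

We turn this congruence into an identity (2) by the sign changes of Lawrence [16]. Choose $\xi$ in the interior of $C^*$ that is nonzero on all generators of all the $C_i$. Replace every generator $u$ with $\xi(u)<0$ by $-u$. Each replacement changes the sign of that term modulo negligible cones, because the old and new cones meet in a facet and their union is a cone containing a line.

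We obtain $[C]\equiv\sum_i\epsilon_i[C_i']$, with $\xi$ positive on all the generators. By Fact 2, the Laplace transform of $[C]-\sum_i\epsilon_i[C_i']$ converges absolutely and vanishes in a neighborhood of $\xi$. By uniqueness of the Laplace transform, this function is zero almost everywhere. □

**Theorem 8.4:** *For the polytope (1) with integer data, a signed decomposition with at most $2d^{\,9\log\beta}$ terms and the exact volume of $K$ can be computed deterministically in time $L^{O(1)}d^{O(\log\beta)}$.*

**Proof:** Apply the construction of Lemma 8.1 to the last call on $C$ in the Enumeration Algorithm. Represent each ray $v$ by a listed extreme point, and each function $h$ by a constraint of (1).

A primal split adjoins the generator $v$. A dual split replaces each existing generator $u$ by $u-\frac{h(u)}{h(v)}v$, and then adjoins $v$. So each final generator is a listed point multiplied by at most $d$ rational matrices of polynomial size. It therefore has polynomial size.

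Let $u_{i1},\dots,u_{id}$ be the generators of $C_i$. Let $\xi_0$ be the homogenizing coordinate. Choose a linear function $\eta=(1,\tau,\dots,\tau^n)$ that is nonzero on all the $u_{ij}$. One of the first $nds+1$ positive integers $\tau$ will do. The signs in Theorem 8.3 can be read off from $\xi=\xi_0+\varepsilon\eta$ for small $\varepsilon>0$.

Finally, $\int_Ce^{-\xi_0}=n!\operatorname{vol}(K)$. So by Fact 2,

$$n!\operatorname{vol}(K)=\lim_{\varepsilon\to0}\ \sum_{i=1}^s\frac{|\det(u_{i1},\dots,u_{id})|}{\prod_{j=1}^d\big(\xi_0(u_{ij})+\varepsilon\,\eta(u_{ij})\big)} .$$

The limit is the sum of the constant terms in the Laurent expansions of the summands. Each summand has a pole of order at most $d$, so its constant term is found in polynomial time. □

**Corollary 8.5:** *Suppose the polytope (1), with integer data, or its dual has a triangulation or signed decomposition with $t$ terms. Then the extreme points and the volume of $K$ can be computed from (1) alone in deterministic time $L^{O(1)}t^{O(\log d)}$.*

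**Proof:** The lower bound in Theorem 8.3, applied to $K$ or to its dual, gives $\beta\le t$. Also $d^{\log t}=t^{\log d}$. □

**The order of the exponent is best possible:** Let $K$ be the product of $q$ simplices of dimension $m$, where $2\le q\le m$. Then $d=qm+1\le(m+1)^2$ and $f(K)=(2^{m+1}-1)^q+1$. So $2^{q-2}\le\beta\le2^{q-1}$. This polytope has $(m+1)^q\ge d^{q/2}$ extreme points. By Lemma 8.2 applied to rays, $s(K)\ge d^{q/2-1}$. Hence the exponent $O(\log\beta)$ cannot be replaced by $o(\log\beta)$ in Theorem 7.3 or in Theorem 8.3.

**Triangulations cannot replace signed decompositions:** Let $P$ be the product of two $m$-simplices, and let $J$ be the join of $P$ and its dual. Face counts multiply under joins, so $\beta(J)\le4$. Our algorithm is therefore polynomial on $J$.

Both $J$ and its dual have a face projectively equivalent to $P$. A simplex of largest volume in $P$ can be chosen with its vertices at extreme points. By total unimodularity, its volume is $\operatorname{vol}(P)/\binom{2m}m$. So every triangulation of $J$ or of its dual has at least $\binom{2m}m$ simplices.

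## 9 Further Steps for Polytopes with Many Faces

The join of $m$ squares has $4m$ extreme points and $4m$ facets, but $\beta=(5/4)^m$. By Theorem 8.3 it has no short signed decomposition. For enumeration alone, such sources of faces can be removed.

Fix an integer $k\ge1$, and let $Q$ be regular and not simplicial. Each step below either finds a new extreme point, or produces minors whose completeness implies that of $Q$. The last two are related to the pairwise tests of [17], with $k$ objects in place of two.

**JS (Join Step):** Suppose $Q$ is the direct sum of two nonzero cones. This happens exactly when its facet functions can be partitioned into two nonempty sets with independent spans, which Gaussian elimination decides. Produce the two summands. They are faces of $Q$, and if both are complete then so is $Q$.

**SR (Sparse Ray Step):** Suppose a ray $v$ of $Q$ lies off only the facets $H_1,\dots,H_j$, where $j\le k$. All such rays can be found by omitting at most $k$ facets and intersecting the others. If $v$ is not in $\Gamma_Q$, then LD applied to $v$ gives a new extreme point.

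Otherwise, for every choice of rays $w_i\notin H_i$ of $\Gamma_Q$, $i=1,\dots,j$, put $w=w_1+\dots+w_j$. Solve an LP to look for a linear function $c$ with

$$c\ge0\text{ on }\Gamma_Q,\qquad c(w)=0,\qquad c(v)=1 .$$

For small $\varepsilon>0$ the point $w-\varepsilon v$ lies in $Q$. So any solution $c$ gives a new extreme point. If there is never a solution, produce $Q/v$.

To justify this, suppose $Q/v$ is complete, and let $c\ge0$ define a facet $Y$ of $\Gamma_Q$. If $c(v)=0$, then $c\ge0$ on $Q$ as in Theorem 5.1. If $c(v)>0$, then $Y$ lies in some $H_i$, since otherwise we could choose every $w_i$ in $Y$ and obtain a solution. So again $c\ge0$ on $Q$. Hence $Q$ is complete.

**SF (Sparse Facet Step):** Suppose a facet $H$ of $Q$, defined by $h\ge0$, misses only the rays $v_1,\dots,v_j$ of $\Gamma_Q$, where $j\le k$. For every choice of facets $H_i\not\ni v_i$ of $Q$, test whether $X=H_1\cap\dots\cap H_j$ lies in $H$.

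The face $X$ contains no $v_i$, so $h$ vanishes on $\Gamma_X$. If $X\not\subset H$, then LD applied to $X$ therefore gives a new extreme point. If $X\subset H$ for every choice, produce $H$.

To justify this, suppose $H$ is complete and some ray $u$ of $Q$ is not in $\Gamma_Q$. For each $i$ there is a facet $H_i$ containing $u$ but not $v_i$. Then $u$ lies in $H_1\cap\dots\cap H_j\subset H\subset\Gamma_Q$, a contradiction. Hence $Q$ is complete.

**The extended procedure:** Insert the following between Steps 2 and 3 of CHECK. If JS, SR or SF applies, carry out one of them, and call the procedure at the same level on the minors produced. Return "complete" if all these calls do, and "undecided" otherwise.

**Definition 9.1 (Hard minor):** A minor $Q$ is *$k$-hard* if it satisfies all the following conditions.

1. It is not a direct sum of two nonzero cones.
2. Every ray lies off more than $k$ facets, and every facet misses more than $k$ rays.
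3. Some facet is not a simplicial cone, and some quotient $Q/v$ is not a simplicial cone.

In terms of the underlying polytope, conditions 1 and 3 say that it is not a join, not simplicial, and not simple. Let $\gamma_k(Q)$ be the largest $\beta$ of a $k$-hard minor of $Q$, or 1 if there is none. By Lemma 3.1, $\gamma_k(Q)\le\beta(Q)$. Clearly $\gamma_k$ does not increase on passing to a minor.

**Theorem 9.2:** *Let $M$ be the number of constraints plus the number of extreme points of the polytope (1), with integer data. For each $k\ge1$, the Enumeration Algorithm with the extended procedure lists all extreme points and stops, in time $L^{O(1)}M^{O(k+\log\gamma_k(C))}$.*

**Proof:** We have shown that the answer "complete" remains correct. We claim that a call on $Q$ at level $r$ does not return "undecided" if $\gamma_k(Q)<(5/4)^r$. This inequality forces $r\ge1$. We use induction on $d(Q)$, and assume that $Q$ is not simplicial and that no new extreme point is found.

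If one of the three new steps applies, the minors it produces are covered by the induction hypothesis. Otherwise $Q$ satisfies conditions 1 and 2 of Definition 9.1, and there are two cases.

**Case 1: Condition 3 fails.** Then some split consists entirely of simplicial cones, and Step 4 finds all of them complete.

**Case 2: Condition 3 holds.** Then $Q$ is $k$-hard, so $\beta(Q)<(5/4)^r$. Every thin child $Q'$ has $\gamma_k(Q')\le\beta(Q')<(5/4)^{r-1}$. By induction, every call on a thin child in Step 4 returns "complete". As in Theorem 7.1, some split has at most one undecided member.

In either case Step 5 finds a split, and its possible call at level $r$ is covered by the induction hypothesis. This proves the claim. So the level never exceeds $1+\log_{5/4}\gamma_k(C)$.

A call in dimension $e$ makes, at its own level, either at most one call in dimension $e-1$, or two calls whose positive dimensions sum to $e$. It therefore leads to at most $2d$ calls at that level in all. Each of these makes at most $M$ calls at the next lower level. By induction, a call at level $r$ leads to at most $(4dM)^{r+1}$ calls.

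Each call takes time $L^{O(1)}M^{O(k)}$ apart from recursion. The algorithm begins again at most $M$ times, and $d\le M$. The time bound follows. □

**Corollary 9.3:** *For each fixed $k$, extreme points can be enumerated in deterministic polynomial total time for polytopes (1) with integer data in each of the following classes:*

*(a) every extreme point lies off at most $k$ facets;*

*(b) every facet misses at most $k$ extreme points;*

*(c) joins of any number of polytopes, each of which is simple, simplicial, or in class (a) or (b).*

**Proof:** Each ray of a minor is the image of an extreme point, and each facet of a minor is induced by a facet of $K$. So (a) and (b) pass to minors, as do the properties of being simple or simplicial. A minor of a direct sum is a direct sum of minors of the summands. Hence none of these polytopes has a $k$-hard minor, and $\gamma_k(C)=1$. □

Class (a) includes every bounded system in standard form whose basic feasible solutions have at most $k$ positive variables, whatever the number of equations. The algorithm need not be told that the input belongs to any of these classes. On every input, it stops only when the list is complete.
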